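# Approximating Pandora's Box with Noisy Correlations

Claude

*Autonomous unpublished manuscript*

We study Pandora's Box (PB) with correlated values against the optimal fully adaptive policy. When the value vector is one of $m$ explicit scenarios, Chawla, Gergatsouli, McMahan and Tzamos [CGMT23] showed that PB is essentially equivalent to Uniform Decision Tree (UDT). It therefore has constant-factor approximations in time exponential only in $m^\alpha$, for any $\alpha>0$. We ask how much noise in the scenarios this result tolerates.

It tolerates very little. We model noise as a mixture of $m$ product distributions whose marginals on each box are identical or at total variation distance at least $1-\eta$. If $\eta$ is polynomially small in $m$, the subexponential algorithms survive. If $\eta=m^{-o(1)}$, then under the randomized Exponential Time Hypothesis no constant-factor approximation runs in time $2^{m^{1-\delta}}$, for any $\delta>0$. In particular, the equivalence with UDT does not extend to mixtures.

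We also give matching algorithms. For $m^{-o(1)}\le\eta\le 1/\log m$ and inputs of length $N$, the best ratio achievable in time $N^{m^{o(1)}}$ is $\Theta(\log m/\log(1/\eta))$. For any separation $\varepsilon=1-\eta$, a constant ratio is achievable in time $N^{O(m/\varepsilon^2)}$.

## 1 Introduction

A mechanic looking for a fault uses each inspection in two ways. It may turn up the fault, and it may suggest where to look next. If the instruments occasionally raise a false alarm, one expects the search to take somewhat longer. It is less obvious that the search should become much harder to plan.

Weitzman's Pandora's Box problem [Wei79] is the standard model for such a search. There are $n$ boxes with random values, and each can be opened at a cost. The goal is to minimize the expected opening cost plus the smallest value seen.

Chawla et al. [CGMT23] studied the problem under two models of correlation. In the *explicit* model the value vector is one of $m$ known scenarios. They reduced this case to UDT, and the algorithm of [LLM20] then gives an $\tilde O(1/\alpha)$-approximation in time $n^{\tilde O(m^\alpha)}$. In the *mixture* model each scenario is a product distribution, and any two marginals of a box are identical or $\varepsilon$-far in total variation. Here their constant-factor approximation takes time $n^{\tilde O(m^2/\varepsilon^2)}$.

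Explicit instances are mixtures with $\varepsilon=1$, yet the two running times remain far apart as $\varepsilon\to1$. We call $\eta=1-\varepsilon$ the *overlap*. **We determine how much overlap it takes to destroy the subexponential algorithms, and what can be achieved once they are gone.**

#### Contribution 1: Vanishing noise makes the problem exponentially hard.

Our hard instances are explicit instances in which some boxes raise independent false alarms with probability $o(1)$. They have unit costs, equally likely scenarios and three distinct values. Under the randomized Exponential Time Hypothesis (rETH), no constant ratio is achievable on them in time $2^{m^{1-\delta}}$. It is also NP-hard to approximate their optimal cost within $\Omega(\log m/\log\log m)$. For explicit instances, by contrast, no superconstant factor is NP-hard unless ETH fails [CGMT23].

The reduction is from Label Cover. The main step shows that, amid the false alarms, no adaptive policy can concentrate its posterior on a useful event except by testing that event directly.

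#### Contribution 2: Matching algorithms.

We give an $O(1+\log m/\log r)$-approximation in time $N^{O(r)}$ for every integer $2\le r\le1/\eta$, where $N$ is the input length. We also give a constant-factor approximation in time $N^{O(m/\varepsilon^2)}$. For supports of polynomial size, this improves the $m^2$ in the exponent of [CGMT23] to the optimal power of $m$.

| Overlap $\eta$ | Best ratio in time $N^{m^{o(1)}}$ | Exponent |
|---|---|---|
| explicit [CGMT23] | any $\omega(1)$ | 0 |
| $m^{-\Omega(1)}$ | any $\omega(1)$ | 0 |
| $m^{-o(1)}\le\eta\le1/\log m$ | $\Theta\big(\frac{\log m}{\log(1/\eta)}\big)$ | 1 |
| $1/\log m\le\eta\le1/2$ | $\Omega\big(\frac{\log m}{\log\log m}\big)$ and $O\big(\frac{\log m}{\log(1/\eta)}\big)$ | 1 |

*Table 1: Summary of results, assuming rETH. The exponent is the infimum of all $a$ for which some constant ratio is achievable in time $N^{O(m^a)}$. In the last row a gap of up to $\log\log m$ in the ratio remains open.*

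### 1.1 Related work

Correlated PB was first approximated in [CGT+20], against policies that fix their order in advance. The ratio for that benchmark was improved in [GT23] and brought to the optimal value 4 in [BHZ25]. For the fully adaptive benchmark, the closest works are [CGMT23] and [LLM20]. The strongest published hardness we know for mixtures rules out ratios below 4, and is inherited from Min Sum Set Cover [FLT04].

Optimal Decision Tree is NP-hard to approximate within $\Omega(\log m)$ [CPR+11], but that proof needs a non-uniform prior. Noisy tests that can be repeated are studied in [Kää06, GJL21]. Our noise is *persistent*, since a box holds a single value, as in [GKR10, JNNR24].

Several of our ingredients are borrowed. Attaching a partition gadget to Label Cover goes back to the hardness of Set Cover [LY94, Fei98]. Using a greedy rule with an entropy bound for large budgets, and exhaustive search for small ones, is the approach of [LLM20]. The phase analysis is standard for latency problems (see [INZ16]). Stopping thresholds and the distinction between informative and non-informative boxes come from [CGMT23].

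## 2 Preliminaries

We write $\log$ for the binary logarithm. Entropy and divergence are measured in nats.

#### Pandora's Box

There are $n$ boxes, each with opening cost 1. A hidden scenario $s\in[m]$ is drawn from a known prior. Given $s$, the values $v_i\ge0$ are independent, and $v_i$ has a known, finitely supported distribution $\mathcal D_{is}$. All data are rational and listed explicitly, and $N$ is the input length.

**Output.** An algorithm opens boxes one at a time, adaptively and possibly at random, and stops after opening at least one. Its running time is the time used in one run.

**Objective.** The cost is the number of opened boxes plus the smallest value seen. OPT is the least expected cost of any policy. An algorithm has *ratio* $\rho$ if its expected cost is at most $\rho\cdot\mathrm{OPT}$.

#### Label Cover

An instance $\Gamma$ consists of a bipartite graph with vertices $V=U\cup W$ and edges $E$, disjoint label sets $\Sigma_U,\Sigma_W$ with union $\Sigma$, and maps $f_e:\Sigma_U\to\Sigma_W$. A labeling satisfies $e=(u,w)$ if $f_e$ maps the label of $u$ to the label of $w$. The largest satisfiable fraction of edges is $\mathrm{val}(\Gamma)$.

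The next lemma follows from [MR10] and [DS14]. Their statements and the derivation are in Appendix A.

**Lemma 2.1.** *There is a constant $\beta>0$ such that, for every fixed integer $k\ge1$, 3SAT formulas of large size $t$ reduce in polynomial time to $\Delta$-regular Label Cover instances with*
$$|E|\le t^{k+o(1)},\qquad \Delta\le\log^k t,\qquad \log|\Sigma|\le k\sqrt{\log t}.$$
*The value is 1 if the formula is satisfiable, and at most $(\log t)^{-\beta k}$ otherwise.*

We use rETH only through the following consequence [IPZ01]: for no $\delta>0$ does a bounded-error randomized algorithm decide formulas of size $t$ in time $2^{O(t^{1-\delta})}$.

### 2.1 Modeling Noise

**Definition 2.2 (Overlap).** A mixture has *overlap at most $\eta$* if, for all $i,s,s'$, either $\mathcal D_{is}=\mathcal D_{is'}$ or $\mathrm{TV}(\mathcal D_{is},\mathcal D_{is'})\ge1-\eta$.

This is the separability condition of [CGMT23] with $\varepsilon=1-\eta$. Conditioning on opened boxes changes only the prior, so the unopened boxes still form a mixture with overlap at most $\eta$.

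## 3 Roadmap of the Results and Implications

We prove the following two theorems in Sections 4 and 5 respectively.

**Theorem 3.1 (Lower bounds).** *Let $\eta(m)\in(0,1/\log m]$ be computable in time $\mathrm{poly}(m)$, and let $\Lambda(m)=\log m/\log(1/\eta(m))$. Consider PB with $m$ equally likely scenarios, overlap at most $\eta(m)$, at most $m$ boxes, three distinct values, and $N\le\mathrm{poly}(m)$.*

*(a) There is an absolute constant $\gamma>0$, and for every $\delta\in(0,1)$ a constant $c>0$, such that under rETH no algorithm with ratio $c\min\{\Lambda(m),\log^\gamma m\}$ runs in time $2^{O(m^{1-\delta})}$.*

*(b) For an absolute constant $c>0$, it is NP-hard to approximate OPT within $c\Lambda(m)$. Under rETH no algorithm with this ratio runs in time $2^{O(m^c)}$.*

Both parts concern functions $\eta$ for which the stated ratio is at least 1 for large $m$.

**Theorem 3.2 (Upper bounds).** *On mixtures with overlap at most $\eta=1-\varepsilon<1$, PB has*

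*(a) an algorithm with ratio $O(1+\log m/\log r)$ and running time $N^{O(r)}$, for every integer $2\le r\le1/\eta$;*

*(b) an algorithm with ratio $O(1)$ and running time $N^{O(m/\varepsilon^2)}$.*

### 3.1 The noise threshold

**Corollary 3.3.** *If $\eta\le m^{-\alpha}$ for a constant $\alpha\in(0,1)$, ratio $O(1/\alpha)$ is achievable in time $N^{O(m^\alpha)}$. If instead $m^{-o(1)}\le\eta\le1/\log m$, then under rETH:*

- *no constant ratio is achievable in time $N^{O(m^{1-\delta})}$, for any $\delta>0$;*
- *the best ratio achievable in time $N^{m^{o(1)}}$ is $\Theta(\log m/\log(1/\eta))$.*

*Proof.* For the upper bounds, take $r=\lfloor m^\alpha\rfloor$ and $r=\lfloor1/\eta\rfloor$ in Theorem 3.2(a). For the lower bounds, apply Theorem 3.1, noting that $\Lambda(m)\to\infty$ and that $\log N=O(\log m)$ on the hard instances. ∎

### 3.2 Separation from Uniform Decision Tree

In UDT one must identify a uniformly random scenario using deterministic unit-cost tests. For every $\alpha\in(0,1)$, instances of size $S$ have an $O(1/\alpha)$-approximation in time $2^{\tilde O(S^\alpha)}$ [LLM20, Theorem 3.2].

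**Corollary 3.4.** *Under rETH, no polynomial-time reduction turns every constant-factor approximation for UDT into a constant-factor approximation for PB with overlap $1/\log m$.*

*Proof.* On the hard instances, such a reduction runs in time $m^C$ for some constant $C\ge1$. Answer its calls using [LLM20] with $\alpha=1/(2C)$. This gives a constant ratio in time $2^{\tilde O(\sqrt m)}$, contradicting Theorem 3.1(a). ∎

The same separation holds between UDT and its noisy version. The proof is in Appendix B.

**Corollary 3.5.** *The lower bounds of Theorem 3.1 also hold for minimizing the expected number of tests needed to identify a uniformly random scenario, when outcomes are persistent, independent given the scenario, and have overlap at most $\eta(m)$.*

## 4 Connecting Label Cover and Pandora's Box

**Main Lemma 4.1.** *Let $\Gamma$ be a $\Delta$-regular Label Cover instance, let $g,\ell$ be positive integers, and let $m=|E|4^\ell$. Suppose $\kappa$ is a power of two with*
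$$\kappa\ge\max\{\Delta,\log^3m\},\qquad \ell\ge\log|\Sigma|+3000\,g\log\kappa.\tag{1}$$
*In time $\mathrm{poly}(m)$ one can construct an integer $B$ and a PB instance with $m$ equally likely scenarios, at most $m$ boxes, values in $\{0,B,B+1\}$ and overlap at most $\kappa^{-4}$, such that:*

1. *If $\mathrm{val}(\Gamma)=1$, some policy always finds a 0 and has expected cost at most $3B/g$.*
2. *If $\mathrm{val}(\Gamma)\le(1000g)^{-2}$, every policy finds a 0 within $B$ openings with probability at most $1/2$. Hence $\mathrm{OPT}\ge B/2$.*

*Proof of Theorem 3.1.* Fix an integer $k\ge1$ and a constant $\lambda>0$, and apply Lemma 2.1. Set $\ell=\lceil\lambda\log t\rceil$, so that $t^{2\lambda}\le m\le t^{k+2\lambda+o(1)}$.

Let $\kappa$ be the least power of two that is at least $\max\{\Delta,\log^3m,1/\eta(m)\}$. Since $1/\eta(m)\ge\log m$, we have $\log\kappa=O(\log(1/\eta(m)))$. Put
$$g=\left\lfloor\min\left\{\frac{(\log t)^{\beta k/2}}{1000},\ \frac{\ell}{6000\log\kappa}\right\}\right\rfloor,\qquad \rho=c\min\{(\log m)^{\beta k/2},\Lambda(m)\}.$$
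For small enough $c=c(k,\lambda)$, the quantity inside the floor is at least $60\rho$. As $\rho\ge1$, we get $g\ge30\rho$. For large $t$, condition (1) holds, and unsatisfiable formulas give value at most $(1000g)^{-2}$. The Main Lemma then produces a gap of $g/6>\rho$ in OPT.

Now take an algorithm with ratio $\rho$ and run it on a random draw of the values. If the formula is satisfiable, its expected cost is at most $B/10$. A run that finds no 0 within $B$ openings costs at least $B$, so this happens with probability at most $1/10$. If the formula is unsatisfiable, it happens with probability at least $1/2$. Constantly many runs therefore decide 3SAT with bounded error.

For (a), take $k=1$, $\lambda=\delta/4$ and $\gamma=\beta/2$. Then $m^{1-\delta}\le t^{1-\delta/2}$ for large $t$. For (b), take $k=\lceil2/\beta\rceil$ and $\lambda=1$. Then $\rho=c\Lambda(m)$, and $m^c\le\sqrt t$ for small $c$. ∎

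### 4.1 The Construction

Set
$$q=\kappa^4,\quad P=\kappa^7,\quad h=100g,\quad K=4h+2,\quad M=hP,\quad B=g|V|P.$$
Condition (1) gives $|\Sigma|P^{K+1}\le2^\ell$. Note also that $|E|=\Delta|V|/2$.

**Keys.** A *key* $x$ assigns a number $x_a\in[P]$ to every label $a\in\Sigma$. By [AGHP92], for any $d$ one can construct in time $\mathrm{poly}(d,2^\ell)$ a multiset of $4^\ell$ strings in $\{0,1\}^d$ on which every nonempty parity has bias at most $d/2^\ell$.

Take $d=|\Sigma|\log P$ and read these strings as a multiset $X$ of keys. The bias is at most $P^{-K}$. By Fourier inversion, for any $j\le K$ distinct labels $a_1,\dots,a_j$ and any $\xi_1,\dots,\xi_j$,
$$\Pr_{x\in X}[x_{a_1}=\xi_1,\dots,x_{a_j}=\xi_j]\le2P^{-j}.\tag{2}$$

**Scenarios.** The scenario is a uniformly random pair $(e,x)\in E\times X$. We call $e$ the *true edge*.

**Hints.** There is a *hint* box $(u,a,\xi)$ for every vertex $u\in V$, every label $a$ of its side, and every $\xi\in[P]$. It is *true* in scenario $(e,x)$ if $u$ is an endpoint of $e$ and $x_a=\xi$. A true hint always *rings*, and any other hint rings independently with probability $1/q$. A hint has value $B+1$ if it rings and $B$ otherwise.

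**Prizes.** There is a *prize* box for every edge $e=(u,w)$ and every pair of hints of the form $(u,a,\xi)$, $(w,f_e(a),\zeta)$. Its value is 0 if $e$ is the true edge and both hints are true. Otherwise its value is $B$.

The overlap is at most $1/q$, and there are at most $|V||\Sigma|P+|E||\Sigma|P^2\le m$ boxes.

*Proof of Main Lemma 4.1, part 1.* Fix a labeling that satisfies every edge. At each vertex, open the $P$ hints carrying its label. Then open every prize box whose two hints both rang. One of these contains 0.

Given the scenario, the numbers of rings at different vertices are independent, and each has mean at most $1+P/q$. The expected cost is therefore at most
$$|V|P+|E|(1+P/q)^2\le|V|P+2\Delta|V|\kappa^6\le3|V|P=3B/g.\qquad∎$$

**Why the noise is needed.** Without false alarms, the first ring would reveal an endpoint of the true edge, and no consistent labeling would be needed. With them, every label rings about $P/q$ times at every vertex, so the true edge stays hidden. The rings still narrow down each $x_a$ by a factor $q$. Prize boxes become affordable only after a narrowing by $q^2$, and this takes two labels that satisfy the edge.

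### 4.2 Main Tool

Fix a deterministic policy that opens at most $B$ boxes. This loses nothing, since a randomized policy is a distribution over deterministic ones.

In the *null run* of the policy, every prize box has value $B$ and every hint rings independently with probability $1/q$. A *transcript* $z$ is a possible prefix of the null run, and $Q(z)$ is its probability. For a hint $i$ opened in $z$, let $Y_i\in\{0,1\}$ indicate whether it rang.

Let $A(z,s)$ be the list of hints opened in $z$ that are true in scenario $s$. Comparing the real and null runs box by box gives
$$\Pr[\text{the real run begins with }z\mid s]\le Q(z)\prod_{i\in A(z,s)}qY_i.\tag{3}$$

A *hint at $e$* is a hint at either endpoint of $e$. A *cell* at $e$ is a set $C$ of at most $K$ hints at $e$ with distinct labels. We write $x\models C$ if every hint of $C$ is true in $(e,x)$. Let $A_h(z,s)$ consist of the first $h$ entries of $A(z,s)$, or all of them if there are fewer. Define
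$$Z_z(e,C)=P^{|C|}\;\mathbb E_{x\in X}\Big[\mathbf 1\{x\models C\}\prod_{i\in A_h(z,(e,x))\setminus C}qY_i\Big].$$
This measures how much the hints *outside* $C$ have raised the likelihood of $C$. Let $d_j=4\kappa^{\max\{0,j-2\}}$.

**Definition 4.2 (Flat transcript).** A transcript $z$ is *flat* if the following hold for every edge $e$ at which it opens at most $M$ hints:

- $Z_z(e,C)\le d_{|C|}$ for every cell $C$ at $e$;
- at most $2M/q$ of the opened hints at $e$ rang.

**Lemma 4.3.** *With probability at least $1-q^{-h}/100$, every prefix of the null run is flat.*

The proof is in Appendix B. Its idea is that each $Z(e,C)$ is a martingale whose increments are controlled by cells with one more hint.

### 4.3 Bounding the Success Probability

*Proof of Main Lemma 4.1, part 2.* For $s=(e,x)$, call the pair $(z,s)$ *safe* if $z$ is flat, $z$ opens fewer than $M$ hints at $e$, and $|A(z,s)|<h$.

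For a safe pair we have $A_h(z,s)=A(z,s)$. Hence, by (3), for every transcript $z$ and every cell $C$ at $e$ with $|C|\le2$,
$$\begin{aligned}&\Pr\big[\text{the run begins with }z,\ e\text{ is the true edge},\ x\models C,\ (z,s)\text{ is safe}\big]\\&\qquad\le Q(z)\cdot\frac{4}{|E|P^{|C|}}\prod_{i\in C\text{ opened in }z}qY_i.\end{aligned}\tag{4}$$
The left side is zero unless $z$ is flat and opens fewer than $M$ hints at $e$. Below we sum (4) over $z$. A sum weighted by $Q(z)$ is the expectation of a sum over the steps of the null run.

The real run starts safe. Consider its first step that finds a 0 or destroys safety. There are four possibilities.

**The transcript stops being flat.** At most $h$ true hints have been opened by then. By (3) and Lemma 4.3, this has probability at most $q^h\cdot q^{-h}/100=0.01$.

**The $M$-th hint at the true edge is opened.** In any null run, at most $B\Delta/M$ edges reach $M$ opened hints. By (4) with $C=\emptyset$, the probability is at most
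$$\frac4{|E|}\cdot\frac{B\Delta}M=\frac{8g}h=0.08.$$

**The $h$-th true hint is opened.** Whenever the next box is a hint $i$, apply (4) with $C=\{i\}$ to the $\Delta$ edges at its vertex. The expected number of true hints opened from safe states is then at most $4B\Delta/(|E|P)=8g$. By Markov's inequality, the probability is at most $8g/h=0.08$.

**A 0 is found.** Whenever the next box is a prize box, apply (4) to its edge, with $C$ its two hints. Prize boxes with at most one hint already opened contribute at most
$$B\cdot\frac{4q}{|E|P^2}\le\frac{8g}{\kappa^3}\le0.08.$$

Any other prize box contributes at most $4q^2/(|E|P^2)$. It contributes only if both its hints rang, the transcript is flat, and fewer than $M$ hints at its edge are open. In that case each of its hints is among the first $R=2M/q$ hints to ring at its vertex.

Fix a null run, and let $F$ be the number of prize boxes with this last property. Let each vertex independently choose $j\in[R]$ uniformly and take the label of its $j$-th ringing hint, or an arbitrary label if there is none. Distinct prize boxes of one edge correspond to distinct pairs of choices, and each such pair satisfies the edge.

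The expected number of satisfied edges is thus at least $F/R^2$, so $F\le\mathrm{val}(\Gamma)|E|R^2$. These boxes therefore contribute at most
$$\frac{4q^2}{|E|P^2}\cdot\mathrm{val}(\Gamma)\,|E|\,\frac{4M^2}{q^2}=16h^2\,\mathrm{val}(\Gamma)\le0.16.$$

All the contributions sum to at most $0.41<1/2$. ∎

## 5 Algorithms for Noisy Mixtures

Both algorithms work with one threshold $T$ at a time. A policy *succeeds* if it finds a value at most $T$. An instance is *$T$-good* if some policy with at most $T$ openings succeeds with probability at least $9/10$.

**Definition 5.1 ($\rho$-subroutine).** For $\rho\ge1$, a *$\rho$-subroutine* takes an instance and an integer $T\ge1$ and opens at most $\rho T$ boxes. If the instance is $T$-good, it succeeds with probability at least $2/3$.

**Lemma 5.2.** *A $\rho$-subroutine for mixtures with overlap at most $\eta$ yields an algorithm with ratio $O(\rho)$ for such mixtures, using $O(\log n)$ calls.*

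All lemmas of this section are proved in Appendix C.

### 5.1 A Greedy Algorithm for Small Overlap

Fix the current posterior. For an unopened box $i$, let $\phi_i=\Pr[v_i\le T]$. Group the scenarios by their marginal on $i$, and let $\mu_i$ be the posterior mass outside the heaviest group. Put $\theta=1/(8T)$.

**Lemma 5.3.** *If $\phi_i<\theta$ and $\mu_i<\theta$ for every box, then every policy with at most $T$ openings succeeds with probability less than $1/2$.*

**Lemma 5.4.** *If $r\ge2$, $\eta\le1/r$, $\theta\le1/r$ and $\mu_i\ge\theta$, then the mutual information satisfies $I(s;v_i)\ge\theta\ln r/48$.*

*Proof of Theorem 3.2(a).* We give a subroutine and apply Lemma 5.2. If $T\le r$, compute the policy with $T$ openings that is most likely to succeed, by backward induction in time $N^{O(r)}$. If $T>r$, repeat the following step until success, updating the posterior each time.

> Open a box with $\phi_i\ge\theta$. If there is none, open a box with $\mu_i\ge\theta$. If there is none, give up.

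Suppose the instance is $T$-good, as witnessed by a policy $\pi$. When we give up, all opened values exceed $T$, so by Lemma 5.3 $\pi$ fails with conditional probability at least $1/2$. Since $\pi$ fails with probability at most $1/10$, we give up with probability at most $1/5$.

Each opening of the first kind succeeds with probability at least $\theta$, so their expected number is at most $1/\theta$. Every opening lowers the expected entropy of the posterior by $I(s;v_i)\ge0$, and the entropy starts at no more than $\ln m$. By Lemma 5.4, the expected number of openings of the second kind is at most $48\ln m/(\theta\ln r)$.

Cut the process off at $80T(1+48\log m/\log r)$ openings. By Markov's inequality this adds at most $1/10$ to the failure probability, for a total of at most $3/10$. ∎

### 5.2 A Constant Factor with the Optimal Exponent

Put $\tau=1/(10m)$ and $k=\lceil260m/\varepsilon^2\rceil$. During a call to the subroutine, a scenario is *alive* if its posterior weight has never been below $\tau$. A box is *informative* if two alive scenarios give it different marginals.

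**Lemma 5.5.** *Under any policy, the true scenario stops being alive with probability at most $1/10$. The probability of opening more than $k$ informative boxes is also at most $1/10$.*

A *two-stage policy* first opens at most $\min\{k,T\}$ boxes adaptively. If some scenario is then alive, it opens the $T$ unopened non-informative boxes most likely to succeed under the alive scenarios, or all of them if there are fewer.

*Proof of Theorem 3.2(b).* The two-stage policy most likely to succeed can be found by backward induction in time $N^{O(k)}$, and it opens at most $2T$ boxes. By Lemma 5.2, it suffices to show that on a $T$-good instance some two-stage policy fails with probability at most $3/10$.

**Constructing the policy.** Let $\pi$ be a deterministic policy witnessing goodness, and simulate it as follows. If $\pi$ asks for an informative box, open it. Otherwise *defer* the box and give $\pi$ a fake value. The fake value is drawn from the common marginal of the alive scenarios, conditioned on exceeding $T$.

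End the simulation when $\pi$ stops, a real value at most $T$ appears, no scenario is alive, or a deferred box has no mass above $T$ in its common marginal. Then open all deferred boxes. Fake values depend only on real observations and private coins, so they do not affect the posterior.

**Bounding the failure probability.** Condition on a scenario $s$. If we fail while $s$ stays alive, the simulation produced a complete failing history $z$ of $\pi$, with values $z_i>T$. This history determines which boxes were deferred. The probability of producing $z$ and then failing on every deferred box is
$$\prod_{i\text{ not deferred}}\mathcal D_{is}(z_i)\prod_{i\text{ deferred}}\left(\frac{\mathcal D_{is}(z_i)}{\Pr[v_i>T\mid s]}\cdot\Pr[v_i>T\mid s]\right).$$
This equals the probability that $\pi$ produces $z$ under $s$. Summing over $z$ and averaging over $s$, we fail with the true scenario alive with probability at most $1/10$.

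Deferred boxes remain non-informative, because the alive set only shrinks. Replacing them by the boxes of the second stage cannot lower the success probability of any alive scenario. Finally, end the simulation rather than open more than $k$ informative boxes.

By Lemma 5.5, the total failure probability is at most $3/10$. Some fixing of the private coins does at least as well, and gives a two-stage policy. ∎

## A Proofs from Section 2

We use two published results.

- **[MR10, Theorem 11], as stated in [Rub16, Theorem 2.2].** For every $\nu=\nu(t)>0$, 3SAT on inputs of size $t$ reduces to distinguishing value 1 from value at most $\nu$ in a biregular Label Cover instance. The instance has $t^{1+o(1)}\mathrm{poly}(1/\nu)$ vertices, degrees $\Delta_U,\Delta_W\le\mathrm{poly}(1/\nu)$, and $\log|\Sigma|\le\mathrm{poly}(1/\nu)$.
- **[DS14, Corollary 1.3].** If a Label Cover instance has value at most $\nu$, its $k$-fold parallel repetition has value at most $(4\nu)^{k/4}$.

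*Proof of Lemma 2.1.* Take $\nu=(\log t)^{-8\beta}$. Choose $\beta$ so small that $\Delta_U\Delta_W\le\log t$ and $\log|\Sigma|\le\sqrt{\log t}$ for large $t$.

Replace every vertex by as many copies as its degree. Replace every edge by the complete bipartite graph between the copies of its endpoints, keeping its constraint. The new graph is $\Delta_U\Delta_W$-regular. Its value is unchanged, since a labeling can be copied in one direction, and a random copy of each vertex can be chosen in the other.

Now repeat $k$ times in parallel. For large $t$ we have $(4\nu)^{k/4}\le\nu^{k/8}=(\log t)^{-\beta k}$. ∎

## B Proofs from Sections 3 and 4

We use Freedman's inequality [Fre75]. Suppose a martingale has increments bounded by $b$ in absolute value, and its conditional variances sum to at most $\sigma^2$. Then it ever exceeds its starting value by $y$ with probability at most $\exp\big(-y^2/(2\sigma^2+2by/3)\big)$.

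*Proof of Lemma 4.3.* By (2), every $Z(e,C)$ starts at a value of at most 2, so the empty transcript is flat. Moreover $Z(e,C)\le2q^h$ always, while $d_K=4q^h$. Cells of size $K$ therefore never violate flatness.

**Smaller cells.** Fix $e$ and a cell $C$ of size $j<K$. Follow $Z(e,C)$ along the null run. Freeze it once the transcript is non-flat or $M$ hints at $e$ have been opened.

Suppose that before freezing, at transcript $z$, the policy opens box $i$. There is no change if $i$ is not a hint at $e$, or if $i\in C$. There is also no change if $i\notin C$ shares its label with a member of $C$, since then no $x\models C$ makes $i$ true.

Otherwise $C'=C\cup\{i\}$ is a cell, and the increment is $(qY_i-1)\omega$, where
$$\omega=P^j\,\mathbb E_x\Big[\mathbf 1\{x\models C',\ |A(z,(e,x))|<h\}\prod_{i'\in A_h(z,(e,x))\setminus C}qY_{i'}\Big].$$
Since $i$ is not opened in $z$, and $z$ is flat,
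$$0\le\omega\le\frac{Z_z(e,C')}P\le\frac{\kappa d_j}P.$$

In the null run, $qY_i-1$ has conditional mean 0 and variance at most $q$. The frozen process is thus a martingale with at most $M$ nontrivial steps, and we may take
$$b=\frac{q\kappa d_j}P=\frac{d_j}{\kappa^2},\qquad \sigma^2=Mq\Big(\frac{\kappa d_j}P\Big)^2=\frac{hd_j^2}\kappa.$$
It starts at no more than $d_j/2$. By Freedman's inequality with $y=d_j/2$, it exceeds $d_j$ with probability at most
$$\exp\Big(-\frac\kappa{8h+4/(3\kappa)}\Big)\le e^{-\kappa/(10h)}.$$

**Rings.** The number of rings among the first $M$ hints opened at $e$ is dominated by a binomial variable with mean $M/q=h\kappa^3$. It exceeds $2M/q$ with probability at most $e^{-h\kappa^3/3}\le e^{-\kappa/(10h)}$.

**Union bound.** At the first non-flat prefix, one of the events above occurs. Each edge has at most $(|\Sigma|P+1)^K\le2^{\ell K}$ cells.

Write $L=\log m$. By (1) we have $K\le10h\le\ell\le L/2$ and $L\ge6000$, so $\kappa/(10h)\ge L^2$. The total probability is at most
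$$2|E|\,2^{\ell K}e^{-L^2}\le2^{1+L+L^2/4-L^2}\le2^{-L}\le4^{-\ell}.$$
Since $q^h\le2^\ell$, this is at most $q^{-h}/100$. ∎

*Proof of Corollary 3.5.* Use the boxes as tests, but let a prize box report the name of the scenario in place of 0. The overlap is unchanged. In case 1 of the Main Lemma, the same policy identifies the scenario at expected cost at most $3B/g$.

In case 2, take any identification policy and run it on the PB instance. The two runs agree until the first 0. If the policy names a scenario without having seen a 0, open a prize box that is 0 in that scenario.

This finds a 0 within $B$ openings whenever identification takes fewer than $B$ tests. Identification therefore takes at least $B$ tests with probability at least $1/2$, and the proof of Theorem 3.1 applies. ∎

## C Proofs from Section 5

*Proof of Lemma 5.2.* Run phases $j=0,1,\dots$ with $T=2^j$. In each phase, do the first of the following that applies.

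1. If a value at most $T$ has been seen, stop.
2. If $T\ge n$, open all remaining boxes and stop.
3. Call the subroutine on the unopened boxes with the current posterior, and stop if it succeeds.

Let $u_j$ be the probability of reaching phase $j$, and let $J=\sum_j2^ju_j$, a finite sum. The expected cost is at most $(\rho+1)J+\mathbb E[\min_iv_i]\le(\rho+1)J+\mathrm{OPT}$.

Let $C^*\ge1$ be the cost of a fixed deterministic optimal policy on the realized values. Suppose the subroutine is called after a history $H$ with $\Pr[C^*\le T\mid H]\ge9/10$. Then its instance is $T$-good: run the optimal policy for $T$ steps, reusing the known values, all of which exceed $T$.

By Markov's inequality, the other histories have total probability at most $10\Pr[C^*>T]$. Hence
$$u_{j+1}\le u_j/3+10\Pr[C^*>2^j].$$
Multiply by $2^{j+1}$ and sum. Since $\sum_j2^j\mathbf 1\{C^*>2^j\}\le2C^*$, we get $J\le1+\frac23J+40\,\mathrm{OPT}$. Thus $J\le123\,\mathrm{OPT}$. ∎

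*Proof of Lemma 5.3.* For each box $i$, draw $\tilde v_i$ from the marginal of its heaviest group, independently of everything else. Couple the values so that $v_i=\tilde v_i$ whenever $s$ lies in that group.

Run the policy on $\tilde v$. Each box succeeds with probability at most $\phi_i/(1-\mu_i)\le1/(7T)$, so this run succeeds with probability at most $1/7$. The boxes it opens are independent of $s$. The real run therefore differs from it with probability at most $T\theta=1/8$. ∎

*Proof of Lemma 5.4.* Drop the index $i$, and let $\bar{\mathcal D}$ be the distribution of the value under the posterior. Then $I=\mathbb E_s\,\mathrm{KL}(\mathcal D_s\|\bar{\mathcal D})$.

Two independent draws $s,s'$ from the posterior lie in different groups with probability at least $\mu$. By Pinsker's inequality, the triangle inequality and $\eta\le1/2$,
$$I\ge2\,\mathbb E\,\mathrm{TV}(\mathcal D_s,\bar{\mathcal D})^2\ge\tfrac12\,\mathbb E\,\mathrm{TV}(\mathcal D_s,\mathcal D_{s'})^2\ge\mu/8.$$
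This proves the lemma if $r<256$. It also does so if $\mu\ge r^{-1/2}$, since then $\mu\ge\theta\sqrt r\ge\theta\ln r$.

In the remaining case, every $s$ outside the heaviest group satisfies
$$\mathrm{TV}(\mathcal D_s,\bar{\mathcal D})\ge1-\eta-\mu\ge1-2r^{-1/2}.$$
The inequality $\mathrm{KL}\ge-\ln(1-\mathrm{TV}^2)$ of [BH79] gives $I\ge\mu\ln(\sqrt r/4)\ge\theta\ln r/4$. ∎

*Proof of Lemma 5.5.* At the first moment when the weight of a given scenario is below $\tau$, it is the true scenario with conditional probability below $\tau$. Summing over scenarios bounds the first probability by $m\tau=1/10$.

For the second, let $p$ be the posterior and $\Phi=\sum_s\sqrt{p_s}\le\sqrt m$. Suppose we open a box with marginals $\mathcal D_s$ and average $\bar{\mathcal D}$. The new posterior $p'$ satisfies
$$\mathbb E\sqrt{p'_s}=\sqrt{p_s}\sum_v\sqrt{\mathcal D_s(v)\bar{\mathcal D}(v)}\le\sqrt{p_s}\,\Big(1-\tfrac12\mathrm{TV}(\mathcal D_s,\bar{\mathcal D})^2\Big).$$
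So $\Phi$ never increases in expectation.

If the box is informative, some alive scenario has $\mathrm{TV}(\mathcal D_s,\bar{\mathcal D})\ge\varepsilon/2$, and $\Phi$ drops by at least $\sqrt\tau\,\varepsilon^2/8$ in expectation. The expected number of informative openings is therefore at most $8\sqrt{m/\tau}/\varepsilon^2\le26m/\varepsilon^2\le k/10$. Markov's inequality completes the proof. ∎
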